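\documentclass[10pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,microtype,booktabs}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{fact}{Fact}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\newcommand{\K}{\mathcal K}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\LL}{\mathcal L_{\alpha,B}}
\newcommand{\PReg}{\operatorname{PRegret}}
\newcommand{\Reg}{\operatorname{Regret}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{Preference Regret in Dueling Convex Optimization:\\ A Sharp Exp-Concavity Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

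\begin{document}
\maketitle

\begin{abstract}
A system trained on pairwise comparisons is often judged by its win rate.
We study online convex optimization with dueling feedback under \emph{preference regret}, the cumulative margin by which a fixed comparator would beat the learner's queries.
For a fixed loss this metric is equivalent to loss regret.
For adversarial $\alpha$-exp-concave losses of range $B$ on a convex body in $\R^d$, we show that it has a phase transition at an explicit value $\alpha_*(B)$.
Above the threshold, the minimax preference regret is $\widetilde\Theta(\sqrt T)$, and one algorithm attains $\tO(d^{3/2}\sqrt T)$ in both metrics.
Below it, including the case of general convex losses, the minimax preference regret is $\widetilde\Theta(T^{(d+2)/(d+4)})$, and no algorithm is sublinear in both metrics.
The lower bound holds even for smooth, strongly convex, i.i.d.\ losses.
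As $B$ grows, $\alpha_*(B)$ tends to the slope of the link at the origin, which is $1/2$ for Bradley--Terry comparisons.
\end{abstract}

\section{Introduction}

Pairwise preferences are used both to train interactive systems and to evaluate them.
In ranking and in language model alignment, a natural goal is that no alternative be preferred to the deployed decision much more than half of the time \citep{dudik2015,munos2024}.
Early work on continuous dueling bandits accordingly measured regret through preference probabilities, against the optimizer of a fixed objective \citep{yue2009,kumagai2017} or of each round's objective \citep{lu2022}.

\citet{lu2026} recently treated adversarial convex losses and arbitrary comparators through their Duel-To-First-Order (DTFO) reduction.
They also changed the metric, from preference probabilities to loss values.
When the comparator is optimal in every round, all regret terms are nonnegative and the two metrics agree up to constants \citep{kumagai2017}.
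A fixed comparator facing changing losses wins some rounds and loses others, and the nonlinear link changes how these rounds cancel.
Loss regret then says nothing about win rates, while bounds against per-round optimizers become vacuous when successive users disagree.
Appendix~\ref{app:related} reviews this literature. We ask:
\begin{center}
\emph{When does convexity of adversarial losses help the learner win comparisons?}
\end{center}
Self-play on a grid ignores convexity and gives preference regret $\tO(T^{(d+1)/(d+2)})$.
One might expect convex losses, or at least smooth and strongly convex ones, to remove $d$ from this exponent.
They do not.
What decides the matter is whether the exp-concavity of the losses exceeds a threshold set by the link.

\paragraph{Contributions.}
\begin{itemize}
\item \textbf{An exact threshold} (Section~\ref{sec:threshold}). Theorem~\ref{thm:main} determines the minimax rate in $T$, up to logarithms, for every $\alpha\ne\alpha_*(B)$ and every convex body. For $\alpha\ge\alpha_*(B)$, the static, adaptive and dynamic bounds of DTFO for convex losses also hold for preference regret.
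\item \textbf{Square-root regret above the threshold} (Section~\ref{sec:above}). A black-box reduction to bandit convex optimization gives $\tO(d^{3/2}\sqrt T)$ preference and loss regret, without smoothness.
\item \textbf{A curse of dimensionality below it} (Section~\ref{sec:below}). We prove upper and lower bounds with exponent $(d+2)/(d+4)$, and show that the two metrics are incompatible.
\end{itemize}

\paragraph{Technical Novelty.}
\begin{itemize}
\item \textbf{Tangent bounds in place of convexity.} The probability of losing to a comparator can be nonconvex above the threshold. It is nevertheless bounded by linearized regret (Lemma~\ref{lem:tangent}), and by the regret on a convex function that a single duel estimates without bias (Lemma~\ref{lem:anchor}).
\item \textbf{A diffuse equilibrium for convex preferences.} Just below the threshold, $d+1$ strongly convex losses can already induce a game whose equilibrium has a density on a $d$-dimensional cube (Lemma~\ref{lem:diffuse}). A winning action can be hidden anywhere in that cube.
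\end{itemize}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
\textbf{Exp-concavity} & \textbf{Benchmark} & \textbf{Preference regret} & \textbf{Result}\\
\midrule
$\alpha\ge\alpha_*(B)$ & Static / Adaptive & $\mathcal O(T^{3/4})$ & Theorem~\ref{thm:dtfo}\\
$\alpha\ge\alpha_*(B)$ & Dynamic & $\mathcal O(T^{3/4}\sqrt{1+P_T/D})$ & Theorem~\ref{thm:dtfo}\\
$\alpha>\alpha_*(B)$ & Static & $\tO(d^{3/2}\sqrt T)$ & Theorem~\ref{thm:above}\\
$\alpha\ge0$ & Static & $\tO(T^{(d+2)/(d+4)})$ & Theorem~\ref{thm:cells}\\
$\alpha<\alpha_*(B)$ & Static & $\widetilde\Omega(T^{(d+2)/(d+4)})$ & Theorem~\ref{thm:lower}\\
\bottomrule
\end{tabular}
\caption{Results of this paper. $P_T$ is the comparator path length and $D$ the diameter of the domain. Except in the third row, constants may depend on $d$.}
\end{table}

\section{Preliminaries}

\paragraph{Online Setup and Assumptions.}
The domain $\K\subset\R^d$ is a convex body of diameter $D$ containing the unit ball $\mathbb B_d$.
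For $\alpha>0$, a function $f$ is \emph{$\alpha$-exp-concave} if $e^{-\alpha f}$ is concave \citep{hazan2007}; for $\alpha=0$ the term means convex.
The property gets stronger as $\alpha$ increases, and for $C^2$ functions it reads $\nabla^2f\succeq\alpha\nabla f\nabla f^\top$.
Let $\LL$ be the class of $G$-Lipschitz, $\alpha$-exp-concave functions on $\K$ with range $\max f-\min f\le B$.
The losses $f_1,\dots,f_T\in\LL$ are chosen obliviously.

\paragraph{Dueling Feedback.}
In round $t$ the learner queries $w_t^+,w_t^-\in\K$ and sees $o_t\in\{\pm1\}$, with conditional mean $-\psi(f_t(w_t^+)-f_t(w_t^-))$.
Here $\psi=-\rho$ in the notation of \citet{lu2026}, so $u$ beats $x$ with probability $\frac12+\frac12\psi(f_t(x)-f_t(u))$.
We write $\E_t$ for expectation given the history before round $t$.

\begin{assumption}[Link]\label{ass:link}
The function $(1+\psi)/2$ is the distribution function of an even, positive, real-analytic, log-concave density, and $M:=\sup|\psi''|<\infty$.
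\end{assumption}
We assume this throughout. Thus $\psi$ is odd, $0<\psi'\le\gamma:=\psi'(0)$, and $\psi(\infty)=1$.
Examples are the Bradley--Terry link $\psi(z)=\tanh(z/2)$, with $\gamma=1/2$, and the standard Gaussian link, with $\gamma=\sqrt{2/\pi}$.

\paragraph{Regret.}
For a fixed interval $I$ and fixed comparators $U=(u_t)_{t\in I}$, the \emph{preference regret} is
\[
\PReg(U,I)=\E\sum_{t\in I}\frac{\psi(f_t(w_t^+)-f_t(u_t))+\psi(f_t(w_t^-)-f_t(u_t))}2 .
\]
This is the metric of \citet{yue2009}, applied to arbitrary comparators.
Replacing $\psi$ by the identity gives the loss regret of \citet{lu2026}.
The static versions $\PReg_S(T)$ and $\Reg_S(T)$ take $I=[1,T]$ and maximize over constant comparators.
Let $\mathfrak R_T(\alpha,B)$ be the infimum over algorithms of the supremum of $\PReg_S(T)$ over sequences in $\LL$.

A \emph{population} is a finitely supported distribution on $\LL$.
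The \emph{margin} of $u$ over $x$ in a population is $A(u,x)=\E_f\psi(f(x)-f(u))$.
We call $x$ a \emph{Condorcet winner} if $A(u,x)\le0$ for every $u$.

\paragraph{Base Algorithm.}
Two of our algorithms call the following subroutine.
\begin{fact}[\citealp{bakhtiari2026}]\label{fact:bco}
For every convex body $\mathcal C\subset\R^d$ and horizon $n$ there is an algorithm $\mathcal A$ with the following guarantee.
In each round an adaptive adversary picks a convex $\ell_t:\mathcal C\to[-1,1]$.
Then $\mathcal A$ draws $X_t$ with fresh randomness from a distribution determined by its state, and receives $Y_t\in[-1,1]$ with conditional mean $\ell_t(X_t)$.
For every $u\in\mathcal C$,
\[
\E\sum_{t=1}^n[\ell_t(X_t)-\ell_t(u)]\le\Gamma_n\sqrt n,\qquad\Gamma_n=C_0d^{3/2}\log^6(3dn),
\]
where $C_0\ge1$ is universal.
\end{fact}
This is their high-probability bound, after affine positioning and rescaling, at failure probability $1/(3n)$.

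\section{The Exp-Concavity Threshold}\label{sec:threshold}

\subsection{Definition and main result}

Let $\varphi(z)=\int_0^ze^{-\alpha r}dr$, so that $f$ is $\alpha$-exp-concave exactly when $\varphi(f-c)$ is convex for every constant $c$.
As $\alpha$ grows from $0$, $\varphi(B)$ decreases strictly from $B$ to $0$.
Since $\psi(B)<\gamma B$, the following equation has a unique solution.

\begin{definition}[Threshold]
$\alpha_*(B)$ is the value $\alpha>0$ for which $\dfrac{1-e^{-\alpha B}}\alpha=\dfrac{\psi(B)}\gamma$.
\end{definition}

\begin{theorem}[Phase transition]\label{thm:main}
Fix $\K$, $\psi$, $B>0$ and $\alpha\ge0$. For every sufficiently large fixed $G$, as $T\to\infty$,
\[
\mathfrak R_T(\alpha,B)=
\begin{cases}
\widetilde\Theta(\sqrt T),&\alpha>\alpha_*(B),\\[2pt]
\widetilde\Theta\bigl(T^{(d+2)/(d+4)}\bigr),&\alpha<\alpha_*(B).
\end{cases}
\]
\end{theorem}
The theorem combines Theorems~\ref{thm:above}, \ref{thm:cells} and~\ref{thm:lower}.
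Large $G$ is needed only for the lower bound in the second case, since a small $G$ would itself restrict the range.

For $\alpha>0$ and $s<1/\alpha$, define
\[
F(s)=\varphi^{-1}(s)=-\tfrac1\alpha\log(1-\alpha s),\qquad W=\psi\circ F,\qquad h=\psi-\gamma\varphi,\qquad\kappa(z)=\log\frac{\psi'(z)}\gamma+\alpha z .
\]
The function $F$ is the extremal exp-concave loss, and $W(s)$ is the margin of $0$ over $s$ under this loss.

\begin{lemma}[Shape of the extremal margin]\label{lem:shape}
Let $\alpha>0$.
\begin{enumerate}
\item[(a)] $W'=\gamma e^{\kappa\circ F}$, where $\kappa$ is concave, $\kappa(0)=0$ and $\kappa'(0)=\alpha$.
\item[(b)] If $\alpha\ge\alpha_*(B)$, then $h\ge0$ on $(-\infty,B]$.
\item[(c)] If $\alpha<\alpha_*(B)$, there is $s_1\in(0,\varphi(B))$ such that $W(s)\ge\gamma s$ for $s\le s_1$, $W(s)<\gamma s$ for $s>s_1$, and $W''(s)<0$ for $s\ge s_1$.
\item[(d)] $\alpha_*(B)<\gamma$, and $\alpha_*(B)\to\gamma$ as $B\to\infty$.
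\end{enumerate}
\end{lemma}
\begin{proof}
Part (a) follows from $F'=e^{\alpha F}$ and Assumption~\ref{ass:link}.
By concavity there is $z_0\in(0,\infty]$ such that $\kappa>0$ on $(0,z_0)$, $\kappa<0$ outside $[0,z_0]$, and $\kappa'<0$ on $[z_0,\infty)$.
Since $h'(z)=\gamma e^{-\alpha z}(e^{\kappa(z)}-1)$, the function $h$ decreases to $h(0)=0$, increases strictly up to $z_0$, and decreases strictly afterwards.
Also, $h(B)$ has the sign of $\alpha-\alpha_*(B)$. This gives (b).
If $h(B)<0$, then $h$ has a unique positive zero $z_1\in(z_0,B)$, and $s_1=\varphi(z_1)$ satisfies (c).
Finally $h(\infty)=1-\gamma/\alpha$. For $\alpha=\gamma$ this forces $h>0$ on $(0,\infty)$, and for $\alpha<\gamma$ it gives $h(B)<0$ for large $B$.
\end{proof}

\subsection{A tangent inequality and interval regret transfer}

\begin{lemma}[Tangent inequality]\label{lem:tangent}
If $\alpha\ge\alpha_*(B)$ and $f\in\LL$, then for all $x,u\in\K$,
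\[
\psi(f(x)-f(u))\le-\gamma f'(x;u-x),
\]
where $f'(x;\cdot)$ is the directional derivative. Where $f$ is differentiable, the right side is $\gamma\ip{\nabla f(x)}{x-u}$.
\end{lemma}
\begin{proof}
The convex function $\varphi(f(\cdot)-f(x))$ vanishes at $x$ and has the same directional derivatives there as $f$.
By Lemma~\ref{lem:shape}(b), $\psi(f(u)-f(x))\ge\gamma\varphi(f(u)-f(x))\ge\gamma f'(x;u-x)$.
\end{proof}

We apply this to DTFO, which fixes $0<\delta\le1/2$ and keeps a center $w_t$ in $\K_\delta=\{x:x+\delta\mathbb B_d\subseteq\K\}$.
It queries $w_t\pm\delta U_t$ for a uniform unit vector $U_t$, and passes $\widehat g_t=-d\,o_tU_t/(2\gamma\delta)$ to a first-order method.
With $V$ uniform on $\mathbb B_d$ and $\bar g_t=\E_V\nabla f_t(w_t+\delta V)$, Lemma~1 of \citet{lu2026} states that
$\norm{\E_t\widehat g_t-\bar g_t}\le C_1\delta$, where $C_1=\frac{2d}{d+1}MG^2/\gamma$.

\begin{theorem}[Preference regret of DTFO]\label{thm:dtfo}
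Let $\alpha\ge\alpha_*(B)$, let $v_t$ be the projection of $u_t$ onto $\K_\delta$, and put $C_{\mathrm{sph}}=G(D+1)+C_1D$. Then DTFO satisfies
\[
\PReg(U,I)\le\gamma\Bigl(\E\sum_{t\in I}\ip{\widehat g_t}{w_t-v_t}+C_{\mathrm{sph}}\delta|I|\Bigr).
\]
\end{theorem}
\begin{proof}
Both queries are distributed as $w_t+\delta U_t$. Couple $V=RU_t$ with $\E R=d/(d+1)$.
As $\psi$ is $\gamma$-Lipschitz, the conditional regret of round $t$ is at most
\[
\E_V\psi\bigl(f_t(w_t+\delta V)-f_t(u_t)\bigr)+\frac{\gamma G\delta}{d+1}\le\gamma\ip{\bar g_t}{w_t-u_t}+\gamma G\delta,
\]
by Lemma~\ref{lem:tangent} at $w_t+\delta V$.
Since $(1-\delta)u_t\in\K_\delta$, we have $\norm{v_t-u_t}\le D\delta$.
Thus $\ip{\bar g_t}{w_t-u_t}\le\E_t\ip{\widehat g_t}{w_t-v_t}+GD\delta+C_1D\delta$. Sum over $I$.
\end{proof}

The bracket is exactly the quantity bounded in the proofs of Theorems~2 and~3 of \citet{lu2026}.
Their algorithms ORGD and Dynamic ORGD therefore achieve the first two rows of Table~1 without modification.

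\paragraph{The threshold is not where convexity is lost.}
Convexity of $x\mapsto\psi(f(x)-f(u))$ for all ranges requires $\kappa'\ge0$, that is, $\alpha\ge\sup|\psi''|/\psi'$.
This means $\alpha\ge1$ for Bradley--Terry, and it is impossible for the Gaussian link.
Lemma~\ref{lem:tangent} holds for all ranges as soon as $\alpha\ge\gamma$.

\section{Above the Threshold: Anchored Duels}\label{sec:above}

Algorithm~\ref{alg:anchor} contracts the base algorithm's action toward its conditional mean, and compares the result with that mean.
We treat the mean as available and make no running-time claim.

\begin{algorithm}[ht]
\caption{Anchored duels}\label{alg:anchor}
\begin{algorithmic}[1]
\Require Base algorithm $\mathcal A$ on $\K$ with horizon $T$, contraction $\lambda\in(0,1)$.
\For{$t=1,\dots,T$}
\State Let $y_t$ be the mean of the current distribution of $\mathcal A$, and let $\mathcal A$ draw $X_t$.
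\State Query $w_t^+=y_t+\lambda(X_t-y_t)$ and $w_t^-=y_t$; return $Y_t=-o_t$ to $\mathcal A$.
\EndFor
\end{algorithmic}
\end{algorithm}

With $b=\varphi(B)$ and $z_\lambda=F(\lambda b)$, we require
\begin{equation}\label{eq:lambda}
\kappa'(z_\lambda)\ge\frac\alpha2,\qquad W(\lambda b)\le\lambda W(b),\qquad\lambda\le\frac{\gamma\alpha}{e(\gamma\alpha+M)}.
\end{equation}
If $\alpha>\alpha_*(B)$, these hold for all small $\lambda$, because $\kappa'(0)=\alpha$ and $W(\lambda b)/\lambda\to\gamma b<\psi(B)=W(b)$.

\begin{lemma}[Per-round transfer]\label{lem:anchor}
Assume \eqref{eq:lambda} and let $f\in\LL$. Let $X$ be a random point of $\K$ with mean $y$, and put $w=y+\lambda(X-y)$. Then
$\ell(x)=\psi\bigl(f(y+\lambda(x-y))-f(y)\bigr)$ is convex on $\K$, and for every $u\in\K$,
\begin{equation}\label{eq:round}
\E\,\frac{\psi(f(w)-f(u))+\psi(f(y)-f(u))}2\le\frac{\E\ell(X)-\ell(u)}\lambda .
\end{equation}
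If $\lambda$ is small enough in terms of $\psi,\alpha,B$, the right side also bounds $\gamma\,\E\bigl[\frac{f(w)+f(y)}2-f(u)\bigr]$.
\end{lemma}
\begin{proof}[Proof outline]
The function $\ell$ is $W$ composed with a convex function, and the contraction keeps that function in the region where $W$ is convex.
The inequality $W(\lambda v)\le\lambda W(v)$ extends from this region to all $v\le b$, which handles the anchor $y$.
The extra regret of $w$ is second order in $f(w)-f(y)$, and exp-concavity makes $\E\ell(X)$ large enough to pay for it.
Appendix~\ref{app:above} has the details.
\end{proof}

\begin{theorem}[Square-root regret]\label{thm:above}
Let $\alpha>\alpha_*(B)$. Under \eqref{eq:lambda}, Algorithm~\ref{alg:anchor} has $\PReg_S(T)\le\Gamma_T\sqrt T/\lambda$.
For a $\lambda$ depending only on $\psi,\alpha,B$, the same run also has $\Reg_S(T)\le\Gamma_T\sqrt T/(\gamma\lambda)$.
Moreover, $\mathfrak R_T(\alpha,B)=\Omega(\sqrt T)$.
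\end{theorem}

\begin{corollary}[Bradley--Terry tuning]\label{cor:bt}
For $\psi(z)=\tanh(z/2)$ and $\alpha>1/2$, the choice $\lambda=\min\{\frac15,1-\frac1{2\alpha}\}$ gives
$\PReg_S(T)\le\max\{5,\frac{2\alpha}{2\alpha-1}\}\Gamma_T\sqrt T$, independently of $G$, $D$ and $B$.
\end{corollary}

\section{Below the Threshold}\label{sec:below}

\subsection{Self-play over convex cells}

Suppose both queries are drawn independently from a distribution $\mathsf P_t$, and define
\begin{equation}\label{eq:selfplay}
\ell_t(x)=\int\psi(f_t(x)-f_t(y))\,d\mathsf P_t(y).
\end{equation}
Then $\int\ell_t\,d\mathsf P_t=0$, and the conditional preference regret against $u$ is $-\ell_t(u)$.
Although $\ell_t$ need not be convex, $\ell_t+\frac\Lambda2\norm\cdot^2$ is convex for $\Lambda=MG^2$.
On a set of diameter $r$, convexifying $\ell_t$ therefore costs only $\Lambda r^2/2$.

Intersect $\K$ with a grid of closed cubes of diameter $r$, and keep the pieces with nonempty interior.
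This covers $\K$ by $N=\mathcal O(r^{-d})$ convex bodies $\mathcal C_i$. Fix $c_i\in\mathcal C_i$, and put $\Gamma=\Gamma_{16NT}$ and $\beta=\Gamma/\sqrt{NT}$.
For $0\le j\le\lceil\log_2(1/\beta)\rceil$, let $\mathcal A_{i,j}$ be a copy of the base algorithm on $\mathcal C_i$ with horizon $n_j=\lceil16NT4^{-j}\rceil$, restarted after every $n_j$ updates.
A draw that is not followed by an update leaves a copy's state unchanged.

\begin{algorithm}[ht]
\caption{Self-play over convex cells}\label{alg:cells}
\begin{algorithmic}[1]
\For{$t=1,\dots,T$}
\State Set $\pi_{t,i}\propto\exp(-\frac\beta2\sum_{s<t}\widehat a_{s,i})$, $\;p_{t,i}=(1-N\beta)\pi_{t,i}+\beta$, and $j_{t,i}=\lceil\log_2(1/p_{t,i})\rceil$.
\State Let $\mathsf P_{t,i}$ be the current distribution of $\mathcal A_{i,j_{t,i}}$, and $\mathsf P_t=\sum_ip_{t,i}\mathsf P_{t,i}$.
\State Draw $i\sim p_t$ and let $\mathcal A_{i,j_{t,i}}$ draw $w_t^+$. Independently draw $w_t^-\sim\mathsf P_t$. Observe $o_t$.
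\State With probability $2^{-j_{t,i}}/p_{t,i}$, update $\mathcal A_{i,j_{t,i}}$ with $\frac12\bigl(-o_t+\frac\Lambda2\norm{w_t^+-c_i}^2\bigr)$.
\State Set $\widehat a_{t,k}=(-o_t\mathbf 1\{k=i\}-\beta)/p_{t,k}$ for every cell $k$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{theorem}[General convex losses]\label{thm:cells}
If $N\beta\le1/2$ and $\Lambda r^2\le2$, then on any convex $G$-Lipschitz losses Algorithm~\ref{alg:cells} satisfies
\[
\PReg_S(T)\le\tfrac12MG^2r^2T+\mathcal O\bigl(\Gamma\sqrt{NT}\log(NT)\bigr).
\]
For $r=T^{-1/(d+4)}$ and large $T$, both conditions hold and the bound is $\tO(T^{(d+2)/(d+4)})$.
\end{theorem}
\begin{proof}[Proof outline]
Rare updates inflate the regret within cell $i$ by $\beta\sum_t1/p_{t,i}$.
The bias in $\widehat a_{t,i}$ subtracts exactly this amount from the regret across cells. See Appendix~\ref{app:cells}.
\end{proof}

\subsection{Diffuse equilibria and the lower bound}

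Preference regret can be negative in a round, so a learner could offset a hidden winner by playing actions that beat its neighborhood.
The next lemma builds a population in which no action beats a certain spread-out distribution.
In the rest of this section, $G$ is large enough in terms of $\K,\psi,\alpha,B$.

\begin{lemma}[Diffuse equilibrium]\label{lem:diffuse}
Let $0<\alpha<\alpha_*(B)$. In suitable affine coordinates there are a population with margin $A_0$, a cube $Q\subset\operatorname{int}\K$ with center $\bar u$, a number $\theta>0$, and a probability measure $\mu\ge\theta\operatorname{Unif}(Q)$ on $\K$ such that
\begin{equation}\label{eq:equilibrium}
\int A_0(u,x)\,d\mu(u)\ge0\qquad\text{for all }x\in\K .
\end{equation}
The $d+1$ members of the population are $C^\infty$, strongly convex, and real-analytic near $\bar u$.
One member $g$ has probability at least $1/2$, has range less than $B$, and satisfies $\nabla^2g\succ\alpha\nabla g\nabla g^\top$ on $\K$.
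\end{lemma}
\begin{proof}[Proof outline]
By Lemma~\ref{lem:shape}(c), $W$ has a strongly concave minorant that touches it at $0$ and on a whole interval.
We use one steep loss close to $F(x_i)$ for each coordinate, and support $\mu$ on the contact set.
A last loss $g$ has small amplitude, so it acts in the nearly linear part of the link.
A fixed-point argument chooses $g$ to cancel the concave minorant exactly. See Appendix~\ref{app:diffuse}.
\end{proof}

\begin{theorem}[Curse of dimensionality]\label{thm:lower}
If $0\le\alpha<\alpha_*(B)$, there is $c>0$ such that for all large $T$,
\[
\mathfrak R_T(\alpha,B)\ge c\,T^{(d+2)/(d+4)}/(\log T)^{2d+8}.
\]
This holds already for i.i.d.\ losses that are smooth and strongly convex with constants independent of $T$.
\end{theorem}
\begin{proof}[Proof outline]
Lower $g$ by $\varepsilon\asymp m^{-2}$ in one of $m^d$ small cubes.
When $T\ll m^{d+4}$, the learner rarely queries the right one.
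By \eqref{eq:equilibrium}, small regret forces the unperturbed margin against its average play to be small in $L^1(Q)$, and then uniformly small near $\bar u$ by analyticity.
The center of the hidden cube therefore wins by about $\varepsilon$. See Appendix~\ref{app:lower}.
\end{proof}

On these same losses, the ellipsoidal algorithm of \citet{lu2026} has loss regret $\tO(\sqrt T)$.
The exponent in Theorem~\ref{thm:lower} is $3/5$ for $d=1$ and tends to one, so no preference regret bound of the form $C(d)T^{1-c}$ holds in all dimensions.

\subsection{Incompatibility of the two metrics}

\begin{theorem}[Loss against win rate]\label{thm:conflict}
If $\alpha<\alpha_*(B)$, there are $a,C>0$ and a population such that, on i.i.d.\ losses from it, every algorithm has
\[
\E\PReg_S(T)\ge aT-C\sqrt{T\,\E\Reg_S(T)} .
\]
Moreover, every population in $\LL$ has a Condorcet winner if and only if $\alpha\ge\alpha_*(B)$.
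In that case the Condorcet winners are exactly the minimizers of the mean loss.
\end{theorem}
The proof is in Appendix~\ref{app:conflict}.
In particular, below the threshold every algorithm with sublinear loss regret, including those of \citet{lu2026}, has linear preference regret in the worst case.

\section{Conclusion}

Exp-concavity determines whether low loss and a high win rate are compatible goals in adversarial dueling convex optimization.
Above $\alpha_*(B)$ both regrets can be $\tO(\sqrt T)$ at once.
Below it the learner must choose, and the optimal exponent for preference regret is $(d+2)/(d+4)$.
We have not determined the rate at $\alpha=\alpha_*(B)$ itself, where Theorem~\ref{thm:dtfo} gives $\mathcal O(T^{3/4})$ in every dimension.
The sharp logarithmic factors and the dependence of the constants on $d$ also remain open.

\appendix

\section{Related Works}\label{app:related}

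\paragraph{Continuous Dueling Bandits.}
For a fixed objective, \citet{yue2009} obtain $\mathcal O(T^{3/4})$ preference regret, and \citet{kumagai2017} obtains $\tO(\sqrt T)$ under smoothness and strong convexity.
\citet{lu2022} allow changing objectives, with a bound that grows with the path length of their optimizers.
\citet{lu2026} allow arbitrary comparators and bound loss regret.
The idea of using the comparison probability against the current point as a locally convex surrogate is due to \citet{yue2009} and \citet{kumagai2017}.
Lemma~\ref{lem:anchor} must also handle comparators that are much worse than the current point, and this is where the threshold arises.
Contracting the comparator by a factor $\lambda$ is familiar from \citet{bubeck2017}.

\paragraph{Win Rates and Probabilistic Voting.}
\citet{dudik2015} learn mixed equilibria of preference games by letting bandit algorithms duel each other.
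With discretization \citep{kleinberg2004}, this gives the baseline $\tO(T^{(d+1)/(d+2)})$, the best rate we know of that follows directly from earlier work.
\citet{golz2025} quantify the utility lost by preference-based methods under heterogeneous Bradley--Terry users.
In probabilistic voting, the utilitarian optimum is known to be an equilibrium under concavity conditions on the vote probabilities \citep{coughlin1981,lindbeck1987,banks2005}; for Bradley--Terry these correspond to $\alpha\ge1$.
Our limiting value $1/2$ parallels the exponent $2$ beyond which symmetric two-player Tullock contests have no pure equilibrium \citep{baye1994}.
Diffuse equilibria are classical in noiseless redistribution games \citep{myerson1993}.

\paragraph{Combining Bandit Algorithms.}
\citet{liu2021} run a local learner in each cell and obtain the exponent $(d+2)/(d+4)$ for stochastic bandits with twice-differentiable rewards.
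Algorithm~\ref{alg:cells} uses this architecture for nonsmooth adversarial losses.
Its master follows \citet{agarwal2017}, with the bias of \citet{auer2002} and \citet{foster2020} and the dyadic subsampling of \citet{jin2023}.

\section{Proofs Above the Threshold}\label{app:above}

\subsection{Proof of Lemma~\ref{lem:anchor}}

\paragraph{Convexity.}
The function $s(x)=\varphi(f(x)-f(y))$ is convex, with $s(y)=0$ and $s\le b$. Hence
\begin{equation}\label{eq:contract}
s(y+\lambda(x-y))\le\lambda s(x)\le\lambda b,\qquad\ell(x)=W\bigl(s(y+\lambda(x-y))\bigr).
\end{equation}
By concavity and \eqref{eq:lambda}, $\kappa'\ge\alpha/2$ on $(-\infty,z_\lambda]$.
So $W$ is convex and increasing on $(-\infty,\lambda b]$, and $\ell$ is convex.

\paragraph{The anchor.}
We claim that $W(\lambda v)\le\lambda W(v)$ for all $v\le b$.
For $v\le\lambda b$ this follows from convexity and $W(0)=0$.
For $v\in[\lambda b,b]$, put $m=W(\lambda b)/(\lambda b)$. Convexity gives $W(\lambda v)\le m\lambda v$ and $W'(\lambda b)\ge m$.
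By Lemma~\ref{lem:shape}(a), $\{W'\ge m\}$ is an interval.
Thus $W(v)-mv$ is first nondecreasing and then nonincreasing on $[\lambda b,b]$.
It is zero at $\lambda b$ and nonnegative at $b$ by \eqref{eq:lambda}.
So $W(v)\ge mv$ on this interval, proving the claim.

Put $z=f(u)-f(y)$ and $v=\varphi(z)$. Then \eqref{eq:contract} gives
\begin{equation}\label{eq:anchor}
\ell(u)\le W(\lambda v)\le\lambda\psi(z).
\end{equation}

\paragraph{The exploring point.}
Let $Z=f(w)-f(y)$, so $Z\le z_\lambda$ and $\ell(X)=\psi(Z)$.
Since $\E w=y$, Jensen's inequality gives $\E\varphi(Z)=\E s(w)\ge0$. We next show
\begin{equation}\label{eq:second}
0\le\gamma(Z-\varphi(Z))\le2e\,h(Z),\qquad\tfrac12\gamma\alpha Z^2\le2e\,h(Z).
\end{equation}
If $Z\le0$, then $\psi(Z)\ge\gamma Z$, so $h(Z)\ge\gamma(Z-\varphi(Z))\ge\frac12\gamma\alpha Z^2$.
Suppose $Z\ge0$. Since $\alpha b\le1$ and $\lambda\le1/e$, we have $\alpha z_\lambda\le-\log(1-\lambda)\le1$.
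For $0\le r\le z_\lambda$ it follows that $h'(r)\ge\gamma e^{-1}\kappa(r)\ge\gamma\alpha r/(2e)$.
Hence $h(Z)\ge\gamma\alpha Z^2/(4e)$, while $0\le Z-\varphi(Z)\le\alpha Z^2/2$. This proves \eqref{eq:second}.

Taylor's theorem, $0<\psi'\le\gamma$, \eqref{eq:second} and \eqref{eq:lambda} now give
\[
\psi(z)-\psi(z-Z)\le\psi'(z)\varphi(Z)+\gamma(Z-\varphi(Z))+\tfrac M2Z^2\le\psi'(z)\varphi(Z)+\tfrac2\lambda h(Z).
\]
Take expectations and use $\E\varphi(Z)\ge0$ and $\psi=\gamma\varphi+h$ to obtain
\begin{equation}\label{eq:explore}
\E[\psi(z)-\psi(z-Z)]\le\tfrac2\lambda\E\psi(Z).
\end{equation}
The left side of \eqref{eq:round} equals $-\psi(z)+\frac12\E[\psi(z)-\psi(z-Z)]$, so \eqref{eq:anchor} and \eqref{eq:explore} prove \eqref{eq:round}.

\paragraph{Loss regret.}
On $[\varphi(-B),b]$, the function $W''$ is bounded and $F''$ is bounded below by a positive constant.
Hence $W(\lambda v)\le\gamma\lambda v+C\lambda^2v^2$ and $\gamma F(v)\ge\gamma v+cv^2$, with $c,C>0$ depending only on $\psi,\alpha,B$.
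For $\lambda\le c/C$ we get $\ell(u)\le W(\lambda v)\le\lambda\gamma z$.
Also, \eqref{eq:second} and $\E\varphi(Z)\ge0$ give $\gamma\E Z\le2e\,\E\psi(Z)\le\frac2\lambda\E\ell(X)$.
Therefore $\gamma(\frac12\E Z-z)\le(\E\ell(X)-\ell(u))/\lambda$, as claimed.\qed

\subsection{Proof of Theorem~\ref{thm:above} and Corollary~\ref{cor:bt}}

Let $\ell_t$ be the function of Lemma~\ref{lem:anchor} for $f_t$ and $y_t$.
It is convex, takes values in $[-1,1]$, and is determined before $X_t$ is drawn.
The observation $-o_t$ has conditional mean $\ell_t(X_t)$.
Summing Lemma~\ref{lem:anchor} and applying Fact~\ref{fact:bco} gives both upper bounds.

For the lower bound, take the fixed losses $f^\pm(x)=F(\pm\varepsilon x_1)$ with $\varepsilon=c/\sqrt T$. They lie in $\LL$ for large $T$.
Under either loss every bit has mean $\mathcal O(\varepsilon)$, so the two laws of the history have KL divergence $\mathcal O(c^2)$.
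For small $c$ their total variation distance is at most $1/2$.
Let $u^\pm$ minimize $f^\pm$. A query $x$ has regret at least $\frac\gamma2\varepsilon|x_1-u_1^\pm|$ under $f^\pm$ for large $T$, and the two distances sum to at least $2$.
The two regrets thus sum to at least $\gamma\varepsilon T/2$.

For the corollary, the proof of \eqref{eq:round} uses $B$ only through $s\le b$.
Since $s<1/\alpha$ always, it also applies with $b=1/\alpha$ and $W(b):=1$. We check \eqref{eq:lambda} in this case.
First, $z_\lambda\le\frac\lambda{\alpha(1-\lambda)}\le\frac1{4\alpha}\le\alpha$, so $\kappa'(z_\lambda)=\alpha-\tanh(z_\lambda/2)\ge\alpha/2$.
Second, $W(\lambda b)\le z_\lambda/2\le\frac\lambda{2\alpha(1-\lambda)}\le\lambda$.
Third, $M=1/(3\sqrt3)$ and $\gamma\alpha\ge1/4$, so the last bound in \eqref{eq:lambda} exceeds $1/5$.\qed

\section{Proof of Theorem~\ref{thm:cells}}\label{app:cells}

\paragraph{Convexification.}
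Let $x$ be interior, $\zeta\in\partial f_t(x)$, and $c\in\R$. Taylor's theorem and $\psi'>0$ give
\[
\psi(f_t(x')-c)\ge\psi(f_t(x)-c)+\psi'(f_t(x)-c)\ip\zeta{x'-x}-\tfrac\Lambda2\norm{x'-x}^2 .
\]
After averaging over $c=f_t(y)$, we see that the continuous function $\ell_{t,i}=\ell_t+\frac\Lambda2\norm{\cdot-c_i}^2$ has a supporting affine function at each interior point.
It is therefore convex.
On $\mathcal C_i$ it exceeds $\ell_t$ by between $0$ and $\Lambda r^2/2\le1$.
Each update of a copy lies in $[-1,1]$ and has mean $\frac12\ell_{t,i}(w_t^+)$ given $w_t^+$ and the past, so Fact~\ref{fact:bco} applies.

Fix $u\in\K$ and a cell $\mathcal C_i$ containing it.
Put $a_{t,k}=\int\ell_t\,d\mathsf P_{t,k}\in[-1,1]$. By antisymmetry in \eqref{eq:selfplay}, $\sum_kp_{t,k}a_{t,k}=0$.

\paragraph{Across cells.}
Since $\frac\beta2|\widehat a_{t,k}|\le1$, the usual exponential-weights inequality gives
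\[
\sum_t\bigl(\ip{\pi_t}{\widehat a_t}-\widehat a_{t,i}\bigr)\le\frac{2\log N}\beta+\frac\beta2\sum_{t,k}\pi_{t,k}\widehat a_{t,k}^2 .
\]
We have $\E_t\widehat a_{t,k}=a_{t,k}-\beta/p_{t,k}$, $\E_t\widehat a_{t,k}^2\le3/p_{t,k}$, and $\pi_{t,k}\le2p_{t,k}$.
Also $\ip{\pi_t}{a_t}=-\beta\sum_ka_{t,k}/(1-N\beta)\ge-2N\beta$, so $\E_t\ip{\pi_t}{\widehat a_t}\ge-4N\beta$. Hence
\begin{equation}\label{eq:master}
-\E\sum_ta_{t,i}\le\frac{2\log N}\beta+7N\beta T-\beta\,\E\sum_t\frac1{p_{t,i}} .
\end{equation}

\paragraph{Within the cell.}
Let $\mathcal T_j=\{t:j_{t,i}=j\}$.
In each round of $\mathcal T_j$, the copy $\mathcal A_{i,j}$ is updated with conditional probability exactly $2^{-j}$, independently of the point it draws.
The expected number of runs it starts is therefore at most $1+2^{-j}\E|\mathcal T_j|/n_j$.
Conditionally on being started, a run has expected regret at most $2\Gamma\sqrt{n_j}$ on the losses $\ell_{t,i}$ of its update rounds.
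This includes an unfinished run, which we pad with zero losses. Thus
\[
\E\sum_{t\in\mathcal T_j}\Bigl(\int\ell_{t,i}\,d\mathsf P_{t,i}-\ell_{t,i}(u)\Bigr)
\le2^{j+1}\Gamma\sqrt{n_j}+\frac{2\Gamma\,\E|\mathcal T_j|}{\sqrt{n_j}}
\le\frac{12\Gamma^2}\beta+\beta\,\E\sum_{t\in\mathcal T_j}\frac1{p_{t,i}} .
\]
The last step uses $0\le\sqrt{n_j}-4\Gamma2^{-j}/\beta\le1$, the bound $2^j\le2/\beta$, and $2^{j-1}\le1/p_{t,i}$ on $\mathcal T_j$.
Sum over $j$ and add \eqref{eq:master}. The terms in $1/p_{t,i}$ cancel, leaving
\[
-\E\sum_t\ell_t(u)\le\frac{\Lambda r^2T}2+\frac{2\log N+12\Gamma^2(2+\log_2(1/\beta))}\beta+7N\beta T .
\]
The left side is the preference regret against $u$. Substitute $\beta=\Gamma/\sqrt{NT}$.\qed

\section{Proofs of the Lower Bounds}

Throughout, $0<\alpha<\alpha_*(B)$. The case $\alpha=0$ follows because the classes are nested.

\subsection{Coordinates and a concave minorant}

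Take $s_1$ from Lemma~\ref{lem:shape}(c) and fix $s_2\in(s_1,\varphi(B))$.
Choose $\tau>0$ with $s_2+\tau<1/\alpha$ and $F(s_2+\tau)-F(-\tau)<B$, and let $J=(-\tau,s_2+\tau)$.
We may assume that
\begin{equation}\label{eq:coords}
\K\subset J^d,\qquad0\in\operatorname{int}\K,\qquad\bar u:=(s_2,\dots,s_2)\in\operatorname{int}\K .
\end{equation}
To see this, pick an affine function $l_1$ mapping $\K$ onto $[-\tau/2,s_2+\tau/2]$, and two interior points where it equals $0$ and $s_2$.
Let $l_2,\dots,l_d$ be affine functions with independent linear parts that vanish at both points.
For small $\epsilon>0$, the coordinates $(l_1,l_1+\epsilon l_2,\dots,l_1+\epsilon l_d)$ satisfy \eqref{eq:coords}.
Regret, range and exp-concavity are affine invariants.
The Lipschitz, smoothness and strong convexity constants change only by fixed factors.

\begin{lemma}[Concave minorant]\label{lem:minorant}
There is a $C^\infty$ function $\xi\ge0$ on $J$ that vanishes at $0$ and in a neighborhood of $s_2$, and satisfies $(W-\xi)''<0$.
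\end{lemma}
\begin{proof}
Let $q(s)=\gamma s-\zeta s^2$, with $\zeta>0$ so small that $q(s_2)>W(s_2)$.
Put $\omega=\frac12\min\{\zeta s_1^2,\,q(s_2)-W(s_2)\}$.
Let $H$ be the convolution of $t\mapsto\max\{t,0\}$ with a smooth even density supported in $[-\omega,\omega]$.
Then $H$ is convex, $0\le H'\le1$, and $H(t)\ge\max\{t,0\}$, with equality for $|t|\ge\omega$.

Define $\underline W=q$ for $s\le s_1$ and $\underline W=q-H(q-W)$ for $s\ge s_1$.
As $(q-W)(s_1)=-\zeta s_1^2<-\omega$, we have $\underline W=q$ near $s_1$, so $\underline W$ is smooth.
Similarly $\underline W=W$ near $s_2$.
We have $\underline W\le\gamma s\le W$ for $s\le s_1$, with equality at $0$, and $\underline W\le\min\{q,W\}$ for $s\ge s_1$.
Finally, $q''<0$, and for $s\ge s_1$,
\[
\underline W''=(1-H')q''+H'W''-H''\cdot(q'-W')^2<0 .
\]
Take $\xi=W-\underline W$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:diffuse}}\label{app:diffuse}

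\paragraph{Steep losses.}
Put $\Xi(x)=\frac1d\sum_i\xi(x_i)\ge0$, and let $Q\subset\operatorname{int}\K$ be a cube centered at $\bar u$ on which $\Xi=0$.
For small $\theta>0$ define
\[
\mu=(1-\theta)\delta_0+\theta\operatorname{Unif}(Q),\qquad f^{(i)}(x)=F(x_i+\theta\norm x^2),\quad i=1,\dots,d .
\]
Each $f^{(i)}$ is analytic and strongly convex, and has range less than $B$ for small $\theta$.
It is $\alpha$-exp-concave because $\varphi\circ f^{(i)}$ is convex. Let
\[
\Psi(x)=\frac1d\sum_{i=1}^d\int\psi\bigl(f^{(i)}(x)-f^{(i)}(u)\bigr)\,d\mu(u),\qquad S=\Xi-\Psi .
\]
As $\theta\to0$, $S$ converges in $C^2(\K)$ to $-\frac1d\sum_i(W-\xi)(x_i)$, which has positive definite Hessian.
Fix $\theta$ so that $\nabla^2S\succ0$ on $\K$.
We have $\int S\,d\mu=0$, because $\Xi$ vanishes on the support of $\mu$ and $\psi$ is odd.

\paragraph{The compensating loss.}
For small $\eta>0$ we solve
\begin{equation}\label{eq:fixed}
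\int\psi(g(x)-g(u))\,d\mu(u)=\eta S(x),\qquad x\in\K .
\end{equation}
Let $R(z)=z-\psi(z)/\gamma$ and $a=2\eta\norm S_\infty/\gamma$.
Since $R'(0)=0$, we have $|R'|\le1/4$ on $[-2a,2a]$ for small $\eta$. The map
\[
(\mathcal Mg)(x)=\frac\eta\gamma S(x)+\int R(g(x)-g(u))\,d\mu(u)
\]
then sends $\{g\in C(\K):\norm g_\infty\le a\}$ into itself and is a $\frac12$-contraction.
Its fixed point satisfies $\int g\,d\mu=0$, because $R$ is odd and $\int S\,d\mu=0$.
Substituting the definition of $R$ into $g=\mathcal Mg$ now gives \eqref{eq:fixed}.

The function $\Theta(t)=\int\psi(t-g(u))\,d\mu(u)$ is real-analytic with $\Theta'>0$, and $g=\Theta^{-1}(\eta S)$.
So $g$ is $C^\infty$. It is analytic near $\bar u$, where $S=-\Psi$.
As $\eta\to0$, $\Theta'\to\gamma$ uniformly on $[-a,a]$, and $|\Theta''|\le M$. Hence, uniformly on $\K$,
\[
\nabla g=\frac{\eta\nabla S}{\Theta'(g)}=\mathcal O(\eta),\qquad
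\nabla^2g=\frac{\eta\nabla^2S}{\Theta'(g)}-\frac{\eta^2\Theta''(g)}{\Theta'(g)^3}\nabla S\nabla S^\top=\frac\eta\gamma\nabla^2S+o(\eta).
\]
Fix $\eta\le1$ so small that $\nabla^2g\succ\alpha\nabla g\nabla g^\top$ and $2a<B$.

\paragraph{The population.}
Give $g$ probability $1/(1+\eta)$ and each $f^{(i)}$ probability $\eta/(d(1+\eta))$. By \eqref{eq:fixed},
\[
\int A_0(u,x)\,d\mu(u)=\frac{\eta S(x)+\eta\Psi(x)}{1+\eta}=\frac\eta{1+\eta}\,\Xi(x)\ge0 ,
\]
which is \eqref{eq:equilibrium}.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

Fix the objects of Lemma~\ref{lem:diffuse}. Constants below depend on them, but not on $T$ or the algorithm.
We first record a Nikolskii-type inequality.

\begin{lemma}[From averages to point values]\label{lem:nikolskii}
There are a cube $Q'\subseteq Q$ centered at $\bar u$ and a constant $C$ with the following property.
For every probability measure $\nu$ on $\K$, every $\omega\in\R$ and every integer $n\ge1$, the function $\Delta(u)=\omega-\int A_0(u,x)\,d\nu(x)$ satisfies
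\[
\sup_{Q'}|\Delta|\le Cn^{2d}\Bigl(\int|\Delta|\,d\mu+2^{-n}\Bigr).
\]
\end{lemma}
\begin{proof}
The link has a bounded holomorphic extension to a complex neighborhood of $[-B,B]$, and each member of the population is analytic near $\bar u$.
So the functions $A_0(\cdot,x)$, $x\in\K$, are holomorphic and uniformly bounded on a common polydisc of some radius $\varrho$ around $\bar u$.
Let $Q'\subseteq Q$ have half-side at most $\varrho/2$.
By Cauchy's estimates, the Taylor truncation $P$ of $\Delta$ to degree less than $n$ in each variable has error $\mathcal O(2^{-n})$ on $Q'$, uniformly in $\nu$ and $\omega$.

The Legendre polynomial of degree $k$, normalized for the uniform probability on an interval, has squared supremum $2k+1$, and $\sum_{k<n}(2k+1)=n^2$.
Expanding $P$ in products of these polynomials and applying Cauchy--Schwarz gives
\[
\sup_{Q'}P^2\le n^{2d}\operatorname{avg}_{Q'}P^2\le n^{2d}\sup_{Q'}|P|\cdot\operatorname{avg}_{Q'}|P| .
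\]
Hence $\sup_{Q'}|P|\le n^{2d}\operatorname{avg}_{Q'}|P|$. Finally, $\mu$ dominates a positive multiple of $\operatorname{Unif}(Q')$.
\end{proof}

\paragraph{Hidden bumps.}
Split $Q'$ into $N=m^d$ congruent open cubes $Q_j$ with centers $u_j$.
Let $\chi_j$ be a rescaled copy of one fixed smooth bump, supported in $Q_j$, with $0\le\chi_j\le1=\chi_j(u_j)$.
Put $\varepsilon=c_0m^{-2}$, so that $\norm{\varepsilon\chi_j}_{C^2}=\mathcal O(c_0)$.
The conditions on $g$ in Lemma~\ref{lem:diffuse} are strict.
So for a small constant $c_0\le1$, all the functions $g-\varepsilon\chi_j$ lie in $\LL$ and are uniformly smooth and strongly convex.

Population $j$ replaces $g$ by $g-\varepsilon\chi_j$. Let $A_j$ be its margin, and put $\gamma_0=\frac12\psi'(B+1)$.
Since $2\gamma_0\le\psi'\le\gamma$ on $[-B-1,B+1]$ and $g$ has probability at least $1/2$,
\begin{gather}
A_j(u,x)\ge A_0(u,x)+\gamma_0\varepsilon\chi_j(u)-\gamma\varepsilon\chi_j(x),\label{eq:gain}\\
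|A_j(u,x)-A_0(u,x)|\le\gamma\varepsilon\,\mathbf 1\{u\in Q_j\text{ or }x\in Q_j\}.\label{eq:close}
\end{gather}

\paragraph{Some bump is rarely queried.}
Fix an algorithm. For $j=0,\dots,N$, let $\mathbb P_j$ be the law of its history on i.i.d.\ losses from population $j$.
Let $\nu_j$ be the expected empirical distribution of its $2T$ queries.
Under $\mathbb P_j$, the bit $o_t$ has conditional mean $A_j(w_t^+,w_t^-)$, and $|A_j|\le\psi(B)<1$.
By \eqref{eq:close} and the chain rule, $\operatorname{KL}(\mathbb P_0\|\mathbb P_j)=\mathcal O(\varepsilon^2T\nu_0(Q_j))$.
Also $\nu_j(Q_j)\le\nu_0(Q_j)+\operatorname{TV}(\mathbb P_0,\mathbb P_j)$.
Averaging over $j\ge1$ with the inequalities of Pinsker and Jensen shows that some $j$ satisfies
\begin{equation}\label{eq:rare}
\nu_j(Q_j)\le\frac1N+C\varepsilon\sqrt{T/N}\le m^{-d}+C\sqrt T\,m^{-(d+4)/2}.
\end{equation}

\paragraph{Small regret requires querying it.}
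Fix this $j$, and let $\omega=\max_u\int A_j(u,x)\,d\nu_j(x)$.
Since $f_t$ is independent of the queries in round $t$, the expected preference regret against the maximizing $u$ is $\omega T$. Define
\[
\Delta(u)=\omega+\gamma\varepsilon\nu_j(Q_j)-\int A_0(u,x)\,d\nu_j(x).
\]
By \eqref{eq:gain}, $\Delta\ge\gamma_0\varepsilon\chi_j\ge0$ on $\K$.
By \eqref{eq:equilibrium}, $\int\Delta\,d\mu\le\omega+\gamma\varepsilon\nu_j(Q_j)$.
Lemma~\ref{lem:nikolskii} with $n=\lceil\log_2T\rceil$, evaluated at $u_j$, therefore gives a constant $c_1>0$ such that
\begin{equation}\label{eq:force}
\omega+\gamma\varepsilon\nu_j(Q_j)+\frac1T\ge c_1\varepsilon n^{-2d}.
\end{equation}

\paragraph{Tuning.}
Take $m=\lceil(C_2n^{2d}\sqrt T)^{2/(d+4)}\rceil$ for a large constant $C_2$.
For large $T$, \eqref{eq:rare} gives $\gamma\nu_j(Q_j)\le c_1n^{-2d}/3$.
Also $\varepsilon=\Omega(T^{-2/(d+4)}n^{-8})$, so $1/T\le c_1\varepsilon n^{-2d}/3$ for large $T$.
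Now \eqref{eq:force} yields
\[
\omega T\ge\tfrac13c_1\varepsilon Tn^{-2d}=\Omega\bigl(T^{(d+2)/(d+4)}n^{-2d-8}\bigr).
\]
Some realization of the losses has preference regret at least this expectation.\qed

\subsection{Proof of Theorem~\ref{thm:conflict}}\label{app:conflict}

Use the coordinates \eqref{eq:coords}, and choose $\zeta>0$ with $\gamma(s_2-\zeta\norm{\bar u}^2)>W(s_2)$.
Consider the population that gives probability $\eta/(1+\eta)$ to $F(x_1)$ and $1/(1+\eta)$ to $\eta(\zeta\norm x^2-x_1)$.
For small $\eta$ both losses lie in $\LL$, and
\[
a:=A(\bar u,0)=\frac{\psi\bigl(\eta(s_2-\zeta\norm{\bar u}^2)\bigr)-\eta W(s_2)}{1+\eta}>0 .
\]
Since $F(s)\ge s$, the mean loss $\bar f$ satisfies $\bar f(0)=0$ and $\bar f(x)\ge\frac{\eta\zeta}{1+\eta}\norm x^2$.
As $A(\bar u,\cdot)$ is Lipschitz, $A(\bar u,x)\ge a-C\bar f(x)^{1/2}$.
Average this over the expected query distribution $\nu$, and apply Jensen's inequality.
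The expected preference regret against $\bar u$ is $T\int A(\bar u,\cdot)\,d\nu$, and the expected loss regret against $0$ is $T\int\bar f\,d\nu$.
This proves the trade-off.

In any population, and for any $\alpha$, we have $A(x+t(u-x),x)=-\gamma t\bar f'(x;u-x)+o(t)$ as $t\downarrow0$.
A Condorcet winner therefore has nonnegative directional derivatives, and so it minimizes $\bar f$.
In the population above, the unique minimizer $0$ loses to $\bar u$, so there is no Condorcet winner.
If instead $\alpha\ge\alpha_*(B)$ and $x$ minimizes $\bar f$, averaging Lemma~\ref{lem:tangent} gives $A(u,x)\le-\gamma\bar f'(x;u-x)\le0$ for every $u$.\qed

\end{document}
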